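# Stability and Instability of Speculative Queueing Networks with Source-Dependent Re-Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a speculative queueing network, a job that exceeds a timeout is stopped and relaunched once. Anselmi and Walton proved that such a network is stable whenever its nominal load $\rho$ is below one, provided that the destination of a relaunch does not depend on its source. We determine how far this hypothesis can be relaxed, for Poisson arrivals and all work-conserving disciplines that serve first executions in order of arrival. Let $b$ be the load due to relaunches, and let $\sigma$ be the spectral distance from the re-routing rule to a source-independent one. We prove that a network of any size with $\rho<1$ is stable under all these disciplines if $b<1/2$, or if $\sigma$ is at most an absolute constant times
$$\frac{\sqrt{(1-\rho)(1-b)}}{\ln\big(32/(1-b)\big)}.$$
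For $b$ above and bounded away from $1/2$, we construct networks and disciplines showing that this bound is optimal up to a constant, logarithm included. With identical servers, the worst-case loss of capacity at distance $\sigma$ is therefore $\Theta(\sigma\ln(1/\sigma))$. It is $\Theta(\sigma^2)$ for each fixed workload in which relaunches make up more than half of the work. We also find the best possible threshold on $b$, namely $d/(d+1)$, for symmetric networks in which each server relaunches only on $d$ other servers.

## 1 Introduction

Computing clusters protect themselves against slow executions by *speculation*: a job that has run for too long is stopped and tried again elsewhere. Anselmi and Walton [1] introduced a queueing model of this mechanism and showed that a good timeout reduces the nominal load. Their stability theorem turns this reduction into a gain in capacity. It states that the network is stable under every work-conserving head-of-the-line discipline as soon as each server has nominal load below one.

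The theorem assumes that all servers draw the destination of a relaunched job from the same distribution. This excludes a server that avoids itself, and a server that can relaunch only on the few machines holding a copy of its data. As noted in [1], instability is possible without the assumption.

One may hope that the theorem survives when re-routing mixes well, for instance along a sparse expander graph. This does not follow by continuity. In a large sparse network, the destination distributions of the servers are nearly singular with respect to the uniform one. Our objective is to find how much mixing is needed, independently of the number of servers.

### 1.1 Model, Results and Contributions

We take the model of [1] with an arbitrary re-routing matrix $P$. A network is *globally stable* if it is stable under every work-conserving discipline that serves first executions in order of arrival. Let $\rho<1$ be the largest nominal load of a server, and let $b$ be the largest load due to relaunches. Mixing is measured by a number $\sigma$. In a symmetric network, where servers are identical and $P$ is doubly stochastic, $\sigma$ is the second singular value of $P$. Define
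$$\Gamma:=\frac{\sqrt{(1-\rho)(1-b)}}{\ln\big(32/(1-b)\big)}. \tag{1}$$

Theorem 1 shows that $\sigma\le\Gamma/250$ implies global stability, for any number of heterogeneous servers and any job sizes with finite mean. The hypothesis of [1] corresponds to $\sigma=0$.

Theorem 2 shows that only the constant can be improved. Fix $b_0>1/2$. For every workload with $b\ge b_0$, there is a symmetric network with $\sigma\le C(b_0)\,\Gamma$ that is unstable under some discipline. A restriction on $b$ is needed, because every network with $b<1/2$ is globally stable (Proposition 2).

We then consider two design questions for symmetric networks.

- **How much capacity can be lost at distance $\sigma$?** For a fixed workload, the worst-case loss is $\Theta(\sigma^2)$ if relaunches make up more than half of the work, and zero otherwise. Over all workloads, it is $\Theta(\sigma\ln(1/\sigma))$, so no bound linear in $\sigma$ holds (Corollary 1).
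- **What can be achieved if each server relaunches only on $d$ other servers?** No such network is globally stable when $b>d/(d+1)$. Groups of $d+1$ servers are globally stable when $b<d/(d+1)$ (Theorem 3).

Our unstable examples use priorities that switch at time-varying thresholds. They limit what can be guaranteed for all disciplines, which is the form of the theorem in [1]. We do not claim that first-come first-served (FCFS) is unstable in these networks.

### 1.2 Organization

Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the stability conditions and Section 5 the matching examples. Section 6 treats the design of re-routing rules, and Section 7 concludes. Proofs follow the references.

## 2 Literature Review

Subcritical multiclass networks can be unstable, as shown by Kumar and Seidman [11], Rybko and Stolyar [14] and Bramson [3]. Two servers that relaunch on each other essentially form the network of [11, 14], whose threshold is $b=1/2$.

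Global stability of two-station fluid networks is characterized in [2, 6]. For more stations, there are sufficient conditions from piecewise linear Lyapunov functions [7] and necessary conditions from pseudostations [9]. The proof in [1] is of the former kind, as are our proofs of Proposition 2 and Theorem 3(ii). Zhao, Gurvich and Hasenbein [17] treat any number of stations by restricting attention to queue-ratio policies.

Conditions that do not depend on the size of the network are known in network calculus [4] and adversarial queueing [12]. They require the load to be below roughly the reciprocal of the route length, and Proposition 2 is a bound of this type. Expanders are used in [16] to design flexible server systems, with a scheduler chosen by the designer. We know of no earlier spectral condition for global stability of networks with feedback that is uniform in their size and sharp up to a constant.

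We borrow several tools. The passage from fluid to stochastic stability follows Dai [5]. The idea of making a stochastic network track a divergent fluid path is due to Gamarnik and Hasenbein [8]. We prove the versions we need, since here routing depends on service times and only first moments are assumed. Our dyadic chaining is that of the Rademacher–Menshov inequality, and the kernel $1/k$ in our example is the classical device for showing that its logarithm is necessary [10]. The new steps are the reduction of stability to such an inequality and the construction of networks that attain it.

## 3 Speculative Queueing Network

There are $N$ servers with infinite buffers and speeds $\mu_i>0$. Server $i$ receives *fresh* jobs according to an independent Poisson process of rate $\lambda_i>0$, and uses a timeout $\tau_i\in(0,\infty)$.

### 3.1 Dynamics and Assumptions

Each job carries an independent copy of a pair $(\eta_1,\eta_2)$ of positive requirements with finite means. The two components may be dependent. A fresh job at server $i$ leaves after $\eta_1/\mu_i$ units of service if $\eta_1/\mu_i\le\tau_i$. Otherwise, it is stopped after $\tau_i$ units and moves to server $j$ with probability $p_{ij}$. There it is a *relaunched* job, which needs $\eta_2/\mu_j$ units of service and then leaves. The stochastic matrix $P=(p_{ij})$ is arbitrary, whereas in [1] its rows are equal.

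Define
$$a_i:=\lambda_i\,\mathbb E\Big[\frac{\eta_1}{\mu_i}\wedge\tau_i\Big],\qquad B_{ji}:=\frac{\lambda_i\,p_{ij}}{\mu_j}\,\mathbb E\big[\eta_2\,\mathbb I_{\{\eta_1>\mu_i\tau_i\}}\big],\qquad b_j:=\sum_iB_{ji}.$$
Thus $B_{ji}$ is the load that relaunches from $i$ place on $j$. The nominal load of server $j$ is $\rho_j:=a_j+b_j$. We set $\rho:=\max_j\rho_j$ and $b:=\max_jb_j$, and **we assume $\rho<1$ throughout**.

Fix any probability vector $\pi$ with positive entries. Let $A_{ji}:=B_{ji}/b_j$ be the fraction of the relaunched work at $j$ that comes from $i$. If $b_j=0$, put $A_{ji}:=\pi_i$. Let $\sigma\ge0$ be the smallest number such that
$$\sum_j\pi_j\Big((Ag)_j-\sum_i\pi_ig_i\Big)^2\le\sigma^2\sum_i\pi_ig_i^2\qquad\text{for all }g\in\mathbb R^N. \tag{2}$$

If the rows of $P$ are equal, then the rows of $A$ with $b_j>0$ are equal. Taking $\pi$ to be this common row gives $\sigma=0$. If the row has zero entries, a nearby $\pi$ makes $\sigma$ arbitrarily small.

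Our examples satisfy the following assumption.

**Assumption 1 (Symmetric network).** For all $i$, $\mu_i=1$, $\lambda_i=\lambda$ and $\tau_i=\tau$. The matrix $P$ is doubly stochastic and $\pi$ is uniform.

In this case $A=P^{\mathsf T}$ and $\sigma=\|P-U\|_2$, where $U$ is the matrix with all entries $1/N$. The loads $a_i=a$ and $b_j=b$ do not depend on $N$ or $P$. We call the law of $(\eta_1,\eta_2)$, together with $\tau$, the *workload*. It determines the ratio $b/\rho$.

### 3.2 Scheduling Disciplines

The *state* lists the jobs at each server in order of arrival, marked as fresh or relaunched. It also records the service already received by each fresh job and the remaining service time of each relaunched job.

A *discipline* allocates the effort of each server using the history of the state. It must be work-conserving, and among the fresh jobs at a server it may serve only the oldest. Preempted jobs resume. This covers FCFS, head-of-the-line processor sharing, and priority to either type of job. The multiclass representation in [1] also labels in advance the fresh jobs that will time out. Our disciplines do not see these labels.

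**Definition 1.** The network is *globally stable* if, for every discipline and initial state, the time to reach the empty state has finite mean. It *can be destabilized* if, for some discipline and initial state, with positive probability it never empties and its total work $\|Z(t)\|$, defined in Section 4.1, grows at least linearly.

Call a discipline *Markov* if it changes its allocation only at arrivals and at ends of executions, as a function of the current state. The network then regenerates at the empty state, so global stability gives positive Harris recurrence.

### 3.3 Further Notation

We write
$$\varepsilon:=1-\rho,\qquad\beta:=1-b,\qquad K:=\operatorname{diag}(a_1,\dots,a_N)+B,$$
so that $0<\varepsilon<\beta\le1$. The $L_1$ norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. Bounds on derivatives of Lipschitz functions are meant almost everywhere.

## 4 Stability

We first reduce global stability to a property of a fluid model, and then state our conditions.

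### 4.1 Workload and Fluid Model

Let $X_i(t)$ be the number of fresh jobs at server $i$ divided by $\lambda_i$. Let $Y_j(t)$ be the remaining work of the relaunched jobs at server $j$, and put
$$Z(t):=Y(t)+KX(t).$$
The coordinate $Z_j$ measures the work for server $j$ that is present anywhere in the network. Let $T_i(t)$ and $I_i(t)$ be the times that server $i$ spends in $[0,t]$ on fresh jobs and idle, respectively.

**Lemma 1.** *For every initial state there is a nondecreasing process $\Xi\ge1$ such that, under every discipline,*
$$X_i(t)=X_i(0)+t-T_i(t)/a_i+O(\Xi(t)), \tag{3}$$
$$Z_j(t)=Z_j(0)-(1-\rho_j)t+I_j(t)+O(\Xi(t)). \tag{4}$$
*Any subinterval of $[0,t]$ in which some server receives no fresh job has length $O(\Xi(t))$. The implied constants depend only on the network.*

*Moreover, $\Xi(t)/t\to0$ almost surely, and $\mathbb E[\Xi(t)]/t\to0$ uniformly over initial states. The law of $\Xi$ is the same for all initial states in which no fresh job has been started.*

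A *fluid solution* consists of functions $x,y:[0,\infty)\to\mathbb R_+^N$ and $z=y+Kx$ such that
$$x_i(t)=x_i(0)+t-\bar T_i(t)/a_i,\qquad z_j(t)=z_j(0)-(1-\rho_j)t+\bar I_j(t). \tag{5}$$
Here $\bar T_i$ and $\bar I_j$ are nondecreasing, 1-Lipschitz and start at zero, and $\bar I_j$ is constant on every interval where $x_j+y_j>0$. In particular, $x_i'\le1$. Server $j$ is *empty* when $x_j+y_j=0$.

**Proposition 1.** *Suppose that there is $t_*$ such that every fluid solution with $\|z(0)\|=1$ has $z(t_*)=0$. Then the network is globally stable.*

### 4.2 Conditions for Global Stability

When relaunches are light, the re-routing rule does not matter.

**Proposition 2.** *If $\rho<1$ and $b<1/2$, the network is globally stable for every $P$.*

Our first main result applies to all values of $b$.

**Theorem 1.** *Let $\rho<1$, and let $\Gamma$ and $\sigma$ be given by (1) and (2). If $\sigma\le\Gamma/250$, the network is globally stable.*

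Since $\Gamma>0$, this includes the source-independent case of [1] for the disciplines of Section 3.2. We have not optimized the constant.

The proof compares each server with a virtual server driven by the average backlog $\bar x=\sum_i\pi_ix_i$. Server $j$ can hold fresh jobs while the virtual server idles only if the deviation $(Ax)_j-\bar x$ has dropped during the current busy period of $j$. Inequality (2) controls such drops over a common time interval. Busy periods, however, begin at different times on different servers. Handling all of them at once costs the logarithm in (1).

## 5 Instability

### 5.1 Holding Patterns

A server that is busy with relaunched jobs can let its fresh jobs accumulate. When it releases them, it sends a burst of relaunches to other servers, which can then do the same. The next definition describes a periodic process of this kind.

**Definition 2.** A *holding pattern* is a nonzero periodic Lipschitz function $\phi:\mathbb R\to\mathbb R_+^N$ with $1-1/a_j\le\phi_j'\le1$ and the following property. There is $\kappa>0$ such that, whenever $\phi_j(t)>0$, some $s\le t$ satisfies
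$$(K\phi(s))_j-(K\phi(t))_j-(1-\rho_j)(t-s)\ge\kappa. \tag{6}$$

If the fresh backlog follows $\phi$, the left side of (6) is a lower bound on the relaunched work at server $j$ at time $t$.

**Proposition 3.** *A network with $\rho<1$ that has a holding pattern can be destabilized. Moreover, it fails to be positive Harris recurrent under some Markov discipline.*

The destabilizing discipline is local and does not use job sizes. Each server gives priority to fresh jobs when their number exceeds a preset function of time, and to relaunched jobs otherwise.

### 5.2 Sharpness of the Spectral Condition

Our second main result is a converse to Theorem 1.

**Theorem 2.** *For every $b_0\in(1/2,1)$ there is $C=C(b_0)$ with the following property. For every workload and arrival rate $\lambda$ with $\rho<1$ and $b\ge b_0$, there are $N$ and a doubly stochastic matrix $P$ with*
$$\|P-U\|_2\le C\,\Gamma$$
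*such that the resulting symmetric network can be destabilized.*

The construction combines two effects. First, servers release their backlogs one after another, so that the average backlog stays constant. Against this rotating sawtooth, a perturbation of $U$ with spectral norm of order $\alpha$ can create peaks of height of order $\alpha\ln(1/\beta)$.

Second, a peak of height of order $\beta$ keeps a server busy for a time of order $\beta/\varepsilon$. The servers can therefore take turns in receiving peaks, which reduces the spectral norm by a further factor $\sqrt{\beta/\varepsilon}$.

## 6 Re-Routing Design

In this section, Assumption 1 holds and no implied constant depends on $N$.

### 6.1 Loss of Capacity

Let $\Lambda(s)$ be the supremum of $1-\rho$ over all symmetric networks with $\rho<1$ and $\sigma\le s$ that are not globally stable. We set $\Lambda(s)=0$ if there are none. Let $\Lambda_{\mathcal W}(s)$ be the same supremum with the workload $\mathcal W$ fixed.

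**Corollary 1.** *As $s\downarrow0$:*

1. *$\Lambda_{\mathcal W}(s)=0$ if $b/\rho\le1/2$, and $\Lambda_{\mathcal W}(s)=\Theta(s^2)$ otherwise, with constants depending on $\mathcal W$;*
2. *$\Lambda(s)=\Theta(s\ln(1/s))$.*

These losses occur even with optimal timeouts. Let $\eta_1$ and $\eta_2$ be independent, each equal to $1$ or to $m>3$ with probability $1/2$. The timeout $\tau=1$ minimizes the nominal load and gives
$$a=\lambda,\qquad b=\lambda(m+1)/4. \tag{7}$$
Varying $m$ produces every ratio $b/\rho\in(1/2,1)$.

### 6.2 Few Destinations per Server

Suppose that a job is relaunched on a uniform neighbor in a non-bipartite $d$-regular Ramanujan graph [13]. Then $\sigma\le2/\sqrt d$. By Corollary 1, the loss is $O(1/d)$ for a fixed workload and $O(\ln d/\sqrt d)$ over all workloads, however large the network is.

If the graph can be chosen freely, the optimal threshold on $b$ can be found exactly.

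**Theorem 3.** *Let Assumption 1 hold, with $\rho<1$, and let $d\ge1$ be an integer.*

*(i) If $P$ has zero diagonal and at most $d$ positive entries in each row, and $b>d/(d+1)$, the network can be destabilized.*

*(ii) Suppose that the servers are partitioned into groups of $d+1$, and that each relaunches uniformly on the other members of its group. If $b<d/(d+1)$, the network is globally stable.*

For $d=1$ this is the threshold of [11, 14]. For a single group, the necessary condition is of the pseudostation type [9]. Part (i) shows that no other topology does better.

## 7 Conclusions

Source-independent re-routing can be replaced by a spectral condition that does not involve the number of servers. When the relaunch load is above and bounded away from one half, this condition is optimal up to a constant. Below one half, no condition is needed.

Three questions remain open.

- What is the sharp constant in Theorem 1?
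- Can a fixed priority rule, such as priority to relaunched jobs, produce the loss $\sigma\ln(1/\sigma)$?
- What replaces (1) when a job may time out more than once?

## Proof of Lemma 1

Number the fresh jobs at server $i$ in order of arrival, starting with the oldest one at time zero. Let $V_i(n)\in\mathbb R_+^{1+N}$ list the duration $\xi_i(n)\le\tau_i$ of the first execution of job $n$, and the relaunched work that it sends to each server. For $n\ge2$ these vectors are i.i.d. with mean $\bar V_i=\lambda_i^{-1}(a_i,B_{1i},\dots,B_{Ni})$.

The vector $V_i(1)$ is conditioned on the service already received. Its mean is bounded uniformly over initial states, because the job's expected relaunch requirement is at most $\mathbb E[\eta_2\mid\eta_1>\mu_i\tau_i]$, or zero if timeouts at $i$ are impossible.

Let $E_i(t)$ count fresh arrivals, and let $D_i(t)$ count first executions that have ended. Under every discipline,
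$$D_i(t)\le\bar D_i(t):=\max\{n\ge1:\xi_i(2)+\dots+\xi_i(n)\le t\}.$$
Define
$$\Xi(t):=1+\sum_i\sup_{s\le t}|E_i(s)-\lambda_is|+\sum_i\max_{n\le\bar D_i(t)}\Big\|\sum_{m\le n}(V_i(m)-\bar V_i)\Big\|.$$
Up to errors $O(\Xi(t))$, we have
$$X_i(t)=X_i(0)+t-\frac{D_i(t)}{\lambda_i},\qquad T_i(t)=\frac{a_iD_i(t)}{\lambda_i},$$
$$Y_j(t)=Y_j(0)+\sum_i\frac{B_{ji}D_i(t)}{\lambda_i}-\big(t-I_j(t)-T_j(t)\big).$$
These give (3) and (4). A subinterval of $[0,t]$ without fresh arrivals at $i$ has length at most $2\Xi(t)/\lambda_i$.

The strong law gives $\Xi(t)/t\to0$ almost surely. For convergence in mean, the Poisson terms have mean $O(\sqrt t)$ and the terms with $m=1$ have bounded mean. What remains has a law independent of the initial state. After division by $t$, it is dominated by
$$\frac1t\sum_i\sum_{m=2}^{\bar D_i(t)+1}\|V_i(m)-\bar V_i\|.$$
This variable converges almost surely to a constant. By Wald's identity and the elementary renewal theorem, its mean converges to the same constant. The generalized dominated convergence theorem gives the claim. The last assertion of the lemma is clear from the definition of $\Xi$. ∎

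## Proof of Proposition 1

Write $v=\|Z(0)\|$. We claim that there is $\zeta>0$ such that every sample path with $\Xi(t_*v)\le\zeta v$ satisfies $\|Z(t_*v)\|\le v/4$.

Otherwise, take a sequence of counterexamples with $\zeta\to0$, and divide time and space by $v$. The rescaled $T$ and $I$ are 1-Lipschitz, and the rescaled initial values are bounded. By (3) and (4), a subsequence converges uniformly on $[0,t_*]$. The limit satisfies (5). If $x_j+y_j>0$ on a compact interval, then server $j$ is eventually nonempty throughout that interval, so $\bar I_j$ is constant there. Continuing the limit beyond $t_*$, for instance with priority to fresh fluid, gives a fluid solution with $\|z(0)\|=1$ and $\|z(t_*)\|\ge1/4$. This is a contradiction.

On the other paths, $v<\Xi(t_*v)/\zeta$, so (4) gives $\|Z(t_*v)\|=O(\Xi(t_*v))$. By Lemma 1, there is $v_0$ such that $\mathbb E\|Z(t_*v)\|\le v/2$ for all $v\ge v_0$, uniformly over initial states and disciplines. Apply this conditionally at the times $t_0=0$ and $t_{k+1}=t_k+t_*\|Z(t_k)\|$. It follows that $\{\|Z\|\le v_0\}$ is reached in mean time at most $2t_*v$.

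In that set, the expected total service still needed by the jobs present is at most a constant $c_0$. With probability at least $\frac12\exp(-2c_0\sum_i\lambda_i)$, this total is at most $2c_0$ and no job arrives for $2c_0$ time units. The network then empties, by work conservation. By (4), the mean of $\|Z\|$ at the end of such a trial is bounded. Repeating the trials gives a finite mean emptying time. ∎

## Proof of Proposition 2

Choose $0<\gamma<\min\{\varepsilon,1-2b\}$. For a fluid solution, let
$$G_j:=z_j+(1-\rho_j-\gamma)x_j,\qquad G:=\max_jG_j. \tag{8}$$
When server $j$ is nonempty, $G_j'\le-\gamma$. Also, $G_i\ge(1-b-\gamma)x_i$ for every $i$. Hence, if $G>0$ and $j$ is empty,
$$G_j=(Bx)_j\le\frac{b}{1-b-\gamma}\,G<G.$$
The maximum is thus attained only at nonempty servers, and $G'\le-\gamma$ while $G>0$. Proposition 1 applies. ∎

## Proof of Theorem 1

Set
$$\theta:=\frac1{\ln(32/\beta)}\in\Big(0,\frac12\Big),\qquad R:=\frac8\beta.$$
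In this proof, $r$ ranges over the numbers $2^k$ with $k\in\mathbb Z$. For a continuous function $g$ with compact support, define
$$[g]^2:=\sum_rr^{\theta-1}\int_{\mathbb R}\big(g(t)-g(t-r)\big)^2\,dt.$$
This is a dyadic form of the Sobolev seminorm of order $(1-\theta)/2$. We use the inequality $1-2^{-q}\ge q/2$ for $q\in[0,1]$.

### Two inequalities

**Lemma 2.** *If $g\ge0$ is Lipschitz with compact support and $g'\le1$, then*
$$[g]^2\le\frac8\theta\int g^{1+\theta}\,dt.$$

*Proof.* By translation invariance of $\int g^2$,
$$\int\big(g(t)-g(t-r)\big)^2dt=2\int g(t)\big(g(t)-g(t-r)\big)\,dt\le2\int g\,(g\wedge r)\,dt.$$
For $h>0$,
$$\sum_rr^{\theta-1}(h\wedge r)=\sum_{r\le h}r^\theta+h\sum_{r>h}r^{\theta-1}\le\Big(\frac2\theta+\frac2{1-\theta}\Big)h^\theta\le\frac4\theta\,h^\theta.$$
Combining the two bounds proves the lemma. ∎

**Lemma 3.** *Let $g$ be continuous with compact support. Let $(s_n,u_n)$ be disjoint intervals, and let $0<\delta_n\le2(u_n-s_n)$. Suppose that*
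$$g(s')-g(u')\ge\delta_n-2(s_n-s')-2(u_n-u')\qquad\text{whenever }s'\le s_n\le u'\le u_n. \tag{9}$$
*Then*
$$\sum_n\delta_n^{2+\theta}\le\frac{64\cdot16^\theta}{\theta}\,[g]^2.$$

*Proof.* Fix $n$ and drop it from the notation. Put $\ell:=u-s$ and
$$m_r(t):=\frac1r\int_{t-r}^tg,\qquad\omega(r)^2:=\frac1r\int_{s-r}^u\big(g(t)-g(t-r)\big)^2dt.$$
For $t\in[s,u]$, the Cauchy–Schwarz inequality gives $|m_r(t)-m_r(t-r)|\le\omega(r)$. Since $m_{2r}(t)$ is the average of these two numbers, we also have $|m_r(t)-m_{2r}(t)|\le\omega(r)/2$.

Let $u^r:=s+r\lfloor\ell/r\rfloor$ and $d_r:=m_r(s)-m_r(u^r)$. The point $u^{2r}$ lies in $[s,u]$ and equals $u^r$ or $u^r-r$. Hence $|d_r-d_{2r}|\le2\omega(r)$. Also, $d_r=0$ for $r>\ell$.

Let $h$ be the power of two in $(\delta/16,\delta/8]$, so that $\ell\ge4h$. Average (9) over $s'\in(s-h,s)$ and $u'\in(u^h-h,u^h)$. This gives $d_h\ge\delta-4h\ge\delta/2$. Therefore $\delta\le4\sum_{h\le r\le\ell}\omega(r)$, and the Cauchy–Schwarz inequality yields
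$$\delta^{2+\theta}\le16\,\delta^\theta\Big(\sum_{r\ge h}r^{-\theta}\Big)\sum_{r\le\ell}r^\theta\omega(r)^2\le\frac{32\cdot16^\theta}\theta\sum_{r\le\ell}r^\theta\omega(r)^2.$$

Now sum over $n$. For a fixed $r$, only intervals with $u_n-s_n\ge r$ contribute. For these, the intervals $(s_n-r,s_n)$ are disjoint, and so are the intervals $(s_n,u_n)$. Thus the intervals $(s_n-r,u_n)$ cover almost every point at most twice, which proves the lemma. ∎

### Step 1: truncation and busy periods

Take a fluid solution and let $v:=\|z(0)\|$. Below, $c$ denotes constants that depend only on the network. By (5), each server $j$ is empty at some time $t_j\le v/\varepsilon$.

Fix $t_{\max}>v/\varepsilon$. We keep $x$ on $[0,t_{\max}]$ and redefine it elsewhere. For $t<0$, put $x_i(t):=(x_i(0)+t)^+$. After $t_{\max}$, let $x_i$ decrease linearly to zero. Then $x$ is nonnegative and Lipschitz, has compact support, and satisfies $x_i'\le1$. Define
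$$\mathcal X:=\sum_j\pi_j\int_{\mathbb R}x_j^{1+\theta}dt,\qquad\mathcal R:=\sum_j\pi_j\int_{\mathbb R\setminus(t_j,t_{\max})}x_j^{1+\theta}dt.$$
The part of $\mathcal R$ before the times $t_j$ is at most $cv^{2+\theta}$. The part after $t_{\max}$ tends to zero as the final descent is made steeper. Our goal is to prove $\mathcal X\le c\,\mathcal R$.

A *busy period* of $j$ is a component $J=(s,t)$ of the open set $\{x_j+y_j>0\}\cap(t_j,t_{\max})$. Server $j$ is empty at $s$. So, for $u\in[s,t]$, we have $x_j(u)\le u-s$ and
$$(Bx(s))_j-(1-\rho_j)(u-s)=z_j(u)\ge a_jx_j(u)+(Bx(u))_j.$$
With $f:=Ax$, this reads
$$b_j\big(f_j(s)-f_j(u)\big)\ge(1-\rho_j)\big(u-s-x_j(u)\big)+(1-b_j)x_j(u).$$
The right side is positive for $u>s$, and $b_j\le1$. Therefore
$$f_j(s)-f_j(u)\ge\varepsilon(u-s)+(\beta-\varepsilon)x_j(u),\qquad u\in[s,t]. \tag{10}$$

### Step 2: the virtual server

Let $\bar x:=\sum_i\pi_ix_i$ and
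$$w(t):=\sup_{s\le t}\Big(\bar x(s)-\frac\varepsilon2(t-s)\Big),\qquad I_0(t):=w(t)+\frac\varepsilon2\,t.$$
The function $w\ge\bar x$ is Lipschitz with compact support. The function $I_0$ is the running maximum of $\bar x(t)+\varepsilon t/2$. Hence $0\le I_0'\le3/2$, and $dI_0$ is carried by $\{w=\bar x\}$. Since $\int w^{1+\theta}dw=0$, Jensen's inequality gives
$$\frac\varepsilon2\int w^{1+\theta}dt=\int w^{1+\theta}dI_0=\int\bar x^{1+\theta}dI_0\le\sum_j\pi_j\int x_j^{1+\theta}dI_0. \tag{11}$$

Let $\mathcal G_j:=\{x_j\ge R(w-\bar x)\}$. This set contains $\{w=\bar x\}$, and outside it $x_j\le Rw$. Thus
$$\sum_j\pi_j\int_{\mathbb R\setminus\mathcal G_j}x_j^{1+\theta}dt\le R^\theta\int w^\theta\bar x\,dt\le R^\theta\int w^{1+\theta}dt.$$
Introduce the measure $d\nu:=dI_0+\frac\varepsilon4\,dt$, which has density at most $2$. The last display and (11) give
$$\frac\varepsilon2\,\mathcal X\le2R^\theta\sum_j\pi_j\int_{\mathcal G_j}x_j^{1+\theta}d\nu. \tag{12}$$

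### Step 3: the contribution of one busy period

For a busy period $J=(s,t)$ of server $j$, define
$$\Delta(u):=\varepsilon(u-s)+(\beta-\varepsilon)x_j(u)+\bar x(u)-w(s),\qquad\delta_J:=\max_{u\in[s,t]}\Delta(u)^+.$$
Since $w(u)-w(s)=\nu([s,u])-\frac{3\varepsilon}4(u-s)$, we can write
$$\Delta(u)=\nu([s,u])+\frac\varepsilon4(u-s)+(\beta-\varepsilon)x_j(u)-\big(w(u)-\bar x(u)\big).$$
The two middle terms add up to at least $\frac\beta4x_j(u)=2x_j(u)/R$, because $u-s\ge x_j(u)$. Hence
$$\delta_J\ge\nu([s,u])+x_j(u)/R\qquad\text{for }u\in J\cap\mathcal G_j.$$
It follows that
$$\int_{J\cap\mathcal G_j}x_j^{1+\theta}d\nu\le R^{1+\theta}\int_J\Big(\big(\delta_J-\nu([s,u])\big)^+\Big)^{1+\theta}d\nu(u)\le\frac12R^{1+\theta}\delta_J^{2+\theta}.$$

Let $S:=\sum_j\pi_j\sum_J\delta_J^{2+\theta}$, where the inner sum runs over the busy periods of $j$. In $(t_j,t_{\max})$, the function $x_j$ vanishes outside these periods. So (12) yields
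$$\frac\varepsilon2\,\mathcal X\le R^{1+2\theta}S+4R^\theta\mathcal R. \tag{13}$$

### Step 4: the spectral bound

Let $e_j:=f_j-\bar x$. Take a busy period $J=(s,t)$ of $j$ with $\delta_J>0$, and let $u\in[s,t]$ attain the maximum of $\Delta$. We have $\Delta(s)\le0$ and $\Delta'\le1+\beta\le2$. Hence $\delta_J\le2(u-s)$, and $\Delta(u')\ge\delta_J-2(u-u')$ for $u'\in[s,u]$.

Let $s'\le s$. Since $A$ is stochastic and $x_i'\le1$, we have $f_j(s')\ge f_j(s)-(s-s')$. By the definition of $w$, we also have $\bar x(s')\le w(s)+(s-s')$. Together with (10), this gives, for $u'\in[s,u]$,
$$\begin{aligned}e_j(s')-e_j(u')&\ge f_j(s)-f_j(u')+\bar x(u')-w(s)-2(s-s')\\&\ge\Delta(u')-2(s-s')\\&\ge\delta_J-2(s-s')-2(u-u').\end{aligned}$$
This is condition (9) for $g=e_j$.

Apply Lemma 3 to each $e_j$. Then apply (2) to the vectors $x(t)-x(t-r)$, and finally apply Lemma 2 to each $x_i$. We obtain
$$S\le\frac{64\cdot16^\theta}\theta\sum_j\pi_j[e_j]^2\le\frac{64\cdot16^\theta\sigma^2}\theta\sum_i\pi_i[x_i]^2\le\frac{512\cdot16^\theta\sigma^2}{\theta^2}\,\mathcal X.$$

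Our choice of $\theta$ gives $16^\theta R^{2\theta}=(32/\beta)^{2\theta}=\mathrm e^2$ and $\Gamma^2=\varepsilon\beta\theta^2$. Substituting in (13),
$$\mathcal X\le8192\,\mathrm e^2\,\frac{\sigma^2}{\Gamma^2}\,\mathcal X+c\,\mathcal R\le0.97\,\mathcal X+c\,\mathcal R.$$
As $\mathcal X$ is finite, $\mathcal X\le c\,\mathcal R$. Make the final descent arbitrarily steep, and let $t_{\max}\to\infty$. For the original fluid solution we get
$$\sum_j\pi_j\int_0^\infty x_j^{1+\theta}dt\le c\,\|z(0)\|^{2+\theta}. \tag{14}$$

### Step 5: draining

We have $\bar I_j'\le1$, and $\bar I_j'=0$ unless $z_j=(Bx)_j$. Therefore
$$\frac{d}{dt}\,\frac{z_j^{2+\theta}}{2+\theta}\le(Bx)_j^{1+\theta}-\varepsilon z_j^{1+\theta}.$$
Integrate this from time $t$ onward, and use (14) for the solution started at $t$. This gives
$$F(t):=\int_t^\infty\|z(s)\|^{1+\theta}ds\le c\,\|z(t)\|^{2+\theta}.$$
Hence $F'\le-(F/c)^{(1+\theta)/(2+\theta)}$, so $F^{1/(2+\theta)}$ decreases at a rate bounded away from zero until it vanishes. If $\|z(0)\|=1$, then $z$ vanishes after a time that depends only on the network. Proposition 1 completes the proof. ∎

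## Proof of Proposition 3

**Growing thresholds.** For small $\gamma>0$, let $\phi_{\max}:=\max_{j,t}\phi_j(t)$ and
$$\Phi(t):=(1-\gamma\phi_{\max})\,\gamma t\,\phi(\gamma^{-1}\ln t),\qquad t>0.$$
Then $\Phi_j'=(1-\gamma\phi_{\max})(\phi_j'+\gamma\phi_j)$ lies in $[1-1/a_j,1]$. Let $H_j$ be the closure of $\{\Phi_j>0\}$ in $(0,\infty)$, and define
$$\hat z_j(t):=\sup_{0<s\le t}\big((K\Phi(s))_j-(1-\rho_j)(t-s)\big).$$

In (6), the lag $t-s$ is bounded, since $\phi$ is bounded and $\rho_j<1$. Let $(s,t)$ satisfy (6), and put $\tilde s=\mathrm e^{\gamma s}$ and $\tilde t=\mathrm e^{\gamma t}$. Then $\tilde s/\tilde t=1-\gamma(t-s)+O(\gamma^2)$, so
$$\frac{(K\Phi(\tilde s))_j-(K\Phi(\tilde t))_j-(1-\rho_j)(\tilde t-\tilde s)}{\gamma\tilde t}\ge\kappa-O(\gamma).$$
Fix $\gamma$ small enough and put $\kappa':=\kappa\gamma/2$. By continuity,
$$\hat z_j(t)\ge(K\Phi(t))_j+\kappa't\qquad\text{for }t\in H_j. \tag{15}$$

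This also gives $\|\hat z(t)\|\ge\kappa't$ for every $t>0$. Indeed, let $t'\ge t$ be the first point of $\bigcup_jH_j$, say $t'\in H_j$. If $t'>t$, then $\Phi$ vanishes on $[t,t']$. In either case, $\hat z_j(t)\ge\hat z_j(t')\ge\kappa't$.

**The discipline.** Start the clock at a large time $t_0$. Place $\lfloor\lambda_j\Phi_j(t_0)\rfloor$ unstarted fresh jobs at server $j$, together with relaunched work at least $\hat z_j(t_0)$.

At $t_0$, and at each arrival or end of execution at server $j$, that server checks whether $X_j>\Phi_j$. If so, it gives preemptive priority to fresh jobs until the next check. Otherwise, it gives preemptive priority to relaunched jobs. Jobs of the same type are served in order of arrival.

Let $\zeta>0$ be small. By Lemma 1, if $t_0$ is large, then with probability at least $1/2$ we have $\Xi(t-t_0)\le\zeta t$ for all $t\ge t_0$. We work on this event. The implied constants below do not depend on $\zeta$ or $t_0$. Up to time $t$, consecutive checks at a server are $O(\zeta t)$ apart, so $X_j-\Phi_j$ changes by $O(\zeta t)$ from one check to the next.

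**Tracking.** Let $t^*$ be the infimum of the times $t\ge t_0$ such that $t\in H_j$ and $Y_j(t)=0$ for some $j$. We claim that
$$X(t)=\Phi(t)+O(\zeta t)\qquad\text{for finite }t\in[t_0,t^*]. \tag{16}$$

For the upper bound, let $s$ be the supremum of the times in $[t_0,t]$ at which relaunched jobs have priority at $j$. Then $X_j(s)\le\Phi_j(s)+O(\zeta t)$. On $(s,t)$ the server works only on fresh jobs, so (3) gives
$$X_j(t)=X_j(s)+(1-1/a_j)(t-s)+O(\zeta t)\le\Phi_j(t)+O(\zeta t).$$

For the lower bound, let $s$ be the supremum of $t_0$ and of the times in $[t_0,t]$ at which $\Phi_j=0$ or fresh jobs have priority at $j$. Then $X_j(s)\ge\Phi_j(s)-O(\zeta t)$. On $(s,t)$, relaunched jobs have priority, and they are present because $t\le t^*$. No fresh job is served there, so
$$X_j(t)=X_j(s)+(t-s)+O(\zeta t)\ge\Phi_j(t)-O(\zeta t).$$
This proves (16).

We have $Z\ge KX$ and $Z(t_0)\ge\hat z(t_0)$. Hence (4) and (16) give $Z_j(t)\ge\hat z_j(t)-O(\zeta t)$ for $t\le t^*$. If also $t\in H_j$, then (15) yields
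$$Y_j(t)=Z_j(t)-(KX(t))_j\ge\kappa't-O(\zeta t)>0,$$
provided that $\zeta$ was chosen small enough.

If $t^*$ were finite, right-continuity would give $Y_j(t^*)=0$ and $t^*\in H_j$ for some $j$, a contradiction. So $t^*=\infty$, and $\|Z(t)\|\ge\kappa't/2$ for all $t\ge t_0$. The network can be destabilized.

**A Markov discipline.** Observe the network at arrivals and ends of executions, and let an action specify which type has priority at each server. Make the empty state absorbing, with reward $-1$ on entering it and no other rewards. This is a Markov decision process on a Borel state space, with nonpositive rewards and finitely many actions. Such a process has an optimal stationary policy [15].

Under that policy, the network started from the state above never empties with probability at least $1/2$. The empty state is accessible from every state, so the process is not Harris recurrent. ∎

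## Proof of Theorem 2

We first show how to let servers take turns.

**Lemma 4.** *Let $A_0$ be a doubly stochastic $M\times M$ matrix at spectral distance $\sigma_0$ from the uniform one. Let $\psi:[0,\ell]\to[0,1]^M$ be Lipschitz, vanish at $0$ and $\ell$, and satisfy $1-1/a\le\psi_m'\le1$. Suppose that, for some numbers $q$ and $H$,*
$$\frac1M\sum_m\psi_m(t)\le q\quad\text{for all }t,\qquad\max_t\,(A_0\psi(t))_m\ge q+H\quad\text{for all }m.$$
*If an integer $n\ge2$ satisfies*
$$(1-1/n)\,bH>a+\varepsilon n\ell, \tag{17}$$
*then some symmetric network with $\sigma\le\sigma_0/\sqrt n$ can be destabilized.*

*Proof.* Let $[M]$ be the index set of $A_0$. The servers are the pairs $(k,\omega)$ with $k\in\{0,\dots,n-1\}$ and $\omega=(\omega_0,\dots,\omega_{n-1})\in[M]^n$. Thus $N=nM^n$. Put $P:=A^{\mathsf T}$, where
$$A_{(k,\omega),(k',\omega')}:=\frac MN\,(A_0)_{\omega_k,\omega'_k}.$$
Every row and every column of $A$ sums to one.

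For a function $g$ on the servers, let $g_k(m)$ be its average over the servers $(k',\omega')$ with $\omega'_k=m$. Then
$$(Ag)(k,\omega)=(A_0g_k)(\omega_k). \tag{18}$$
Suppose that $g$ has mean zero, and write $|\cdot|$ for $L_2$ norms under uniform probability measures. The functions $g_k(\omega'_k)$ are orthogonal projections of $g$ onto mutually orthogonal subspaces, because the coordinates of $\omega'$ are independent. By Bessel's inequality,
$$|Ag|^2=\frac1n\sum_k|A_0g_k|^2\le\frac{\sigma_0^2}n\sum_k|g_k|^2\le\frac{\sigma_0^2}n\,|g|^2.$$
So $\sigma\le\sigma_0/\sqrt n$.

Define $\phi$ with period $n\ell$, divided into rounds $l=0,\dots,n-1$, by
$$\phi_{(k,\omega)}(l\ell+t):=\mathbb I_{\{k\ne l\}}\,\psi_{\omega_l}(t),\qquad t\in[0,\ell].$$
Fix a server $j=(k,\omega)$. In a round $l\ne k$, equation (18) gives $(A\phi)_j=(1-1/n)\frac1M\sum_m\psi_m$. So, throughout that round,
$$(K\phi)_j\le a+(1-1/n)\,bq.$$
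In round $k$, we have $\phi_j=0$ and $(A\phi)_j=(1-1/n)(A_0\psi)_{\omega_k}$. So, at some time in that round,
$$(K\phi)_j\ge(1-1/n)\,b(q+H).$$

If $\phi_j(t)>0$, let $s$ be such a time in the most recent round $k$. Then $t-s\le n\ell$, and (17) gives (6). Thus $\phi$ is a holding pattern, and Proposition 3 applies. ∎

We now choose $A_0$ and $\psi$. Note that $a<\beta<1/2$. Let $\beta_0>0$ be a sufficiently small absolute constant.

**Case 1: $\beta<\beta_0$.** Put
$$L:=\lceil\beta^{-1/2}\rceil,\qquad M:=2L+1,\qquad\alpha:=\frac{40\beta}{\ln L-1}.$$
For small $\beta_0$, we have $0<\alpha\le1/M$ and $M\le1/a$.

Index rows and columns by $\{0,\dots,M-1\}$, modulo $M$, and define
$$(A_0)_{m,m}:=\frac1M,\qquad(A_0)_{m,m+k}:=\frac1M+\frac\alpha k\quad\text{for }0<|k|\le L.$$
This circulant matrix is doubly stochastic. Its eigenvalues on vectors of mean zero have the form $2\mathrm i\alpha\sum_{k=1}^L\sin(k\vartheta)/k$ with $\vartheta$ real. These sine sums are bounded by $3$ in absolute value, for all $L$ and $\vartheta$ [18]. Since circulant matrices are normal, $\sigma_0\le6\alpha$.

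Let $\chi$ be the continuous 1-periodic function that equals $t$ on $[0,1-1/M]$ and decreases linearly to zero on $[1-1/M,1]$. Its slopes are $1$ and $1-M\ge1-1/a$. The average
$$q:=\frac1M\sum_{m=0}^{M-1}\chi(t-m/M)$$
does not depend on $t$, because at almost every time exactly one term is decreasing.

Take $\ell=3$. Let $\psi_m(t):=\chi(t-m/M)$ on $[m/M,\,m/M+2]$, and let $\psi_m$ vanish elsewhere. The average of the $\psi_m$ never exceeds $q$, and equals $q$ on $[1,2]$. At time $t=1+m/M$, we have $\psi_{m+k}(t)=1-k/M$ and $\psi_{m-k}(t)=k/M$ for $1\le k\le L$. Hence
$$(A_0\psi(t))_m=q+\alpha\sum_{k=1}^L\frac1k\Big(1-\frac{2k}M\Big)\ge q+\alpha(\ln L-1)=q+40\beta.$$

Take $H=40\beta$ and $n=\lceil2\beta/\varepsilon\rceil$, so that $2\le n\le3\beta/\varepsilon$. Then
$$(1-1/n)\,bH>10\beta>a+3\varepsilon n,$$
which is (17). Lemma 4 gives a network that can be destabilized and has
$$\sigma\le\frac{6\alpha}{\sqrt n}\le\frac{240\sqrt{\varepsilon\beta}}{\ln L-1}.$$
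Since $\ln L\ge\frac12\ln(1/\beta)$, this is at most an absolute constant times $\Gamma$.

**Case 2: $\beta\ge\beta_0$.** Here it suffices to obtain $\sigma\le C(b_0)\sqrt\varepsilon$. Put
$$\delta:=2b_0-1,\qquad M:=\lceil4/\delta\rceil,\qquad n:=\lfloor\delta/(4M\varepsilon)\rfloor,$$
and note that $b-a>\delta$.

Suppose that $n\ge M$. Let $A_0$ be the identity, so that $\sigma_0=1$. For $m=1,\dots,M$, let $\psi_m$ be the tent of height one and slopes $\pm1$ on $[2m-2,2m]$. Then $\ell=2M$, $q=1/M$ and $H=1-1/M$. We have
$$(1-1/n)\,bH\ge b-\delta/2>a+\delta/2\ge a+\varepsilon n\ell.$$
Lemma 4 applies and gives $\sigma\le n^{-1/2}\le\sqrt{8M\varepsilon/\delta}$.

If $n<M$, then $\varepsilon>\delta/(4M^2)$. Take two servers that relaunch on each other. This network has $\sigma=1\le2M\sqrt{\varepsilon/\delta}$. It can be destabilized by Theorem 3(i) with $d=1$, whose proof below does not use Theorem 2. ∎

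## Proof of Corollary 1

By Theorem 1, a network with $\sigma\le s$ that is not globally stable satisfies
$$\sqrt\varepsilon\,\frac{\sqrt\beta}{\ln(32/\beta)}<250\,s. \tag{19}$$
The fraction is increasing in $\beta$.

Fix a workload. If $b/\rho\le1/2$, then $b<1/2$ and Proposition 2 applies. Otherwise, $\beta\ge1-b/\rho>0$, so (19) gives $\varepsilon=O(s^2)$. Conversely, choose $\lambda$ so that $\varepsilon=cs^2$. For small $s$, the load $b$ exceeds a fixed $b_0>1/2$. If the constant $c$ is small enough, Theorem 2 gives a network with $\sigma\le s$ that can be destabilized.

For an arbitrary workload, $\beta\ge\varepsilon$ and (19) give $\varepsilon/\ln(32/\varepsilon)<250s$. Thus $\varepsilon=O(s\ln(1/s))$. Conversely, let $\varepsilon=cs\ln(1/s)$, and use (7) to arrange $a=\varepsilon$ and $b=1-2\varepsilon$. For small $s$,
$$\Gamma=\frac{\sqrt2\,\varepsilon}{\ln(16/\varepsilon)}\le2cs.$$
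Theorem 2 with $b_0=3/4$ and a small enough $c$ completes the proof. ∎

## Proof of Theorem 3

**Part (i).** Every row of $P$ has an off-diagonal entry of size at least $1/d$. Following such entries leads to a cycle of at least two distinct servers. Write it as a periodic sequence $(i_k)_{k\in\mathbb Z}$, so that $B_{i_k,i_{k-1}}\ge b/d$.

Put $r:=1/a-1$, which exceeds one because $a<1/2$. Choose $h\in(0,1)$ with $bh/d>1-b$. For each $k$, give coordinate $i_k$ of $\phi$ a tent that rises with slope $1$ on $[k-h,k]$ and falls with slope $-r$ on $[k,k+h/r]$. Let $\phi$ vanish otherwise. Tent $k$ is supported inside $(k-1,k+1)$.

We check (6) for $j=i_k$ and $s=k-1$. For $t\in[k-h,k]$, let $u:=t-s\in[1-h,1]$. Since $\phi_j(t)\le u$ and $h\wedge ru\ge hu$, the left side of (6) equals
$$B_{j,i_{k-1}}(h\wedge ru)-a\phi_j(t)-\varepsilon u\ge\Big(\frac{bh}d-(1-b)\Big)u\ge\Big(\frac{bh}d-(1-b)\Big)(1-h)>0.$$
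On $[k,k+h/r]$, the derivative in $t$ of the left side of (6) is at least
$$ar-\varepsilon-B_{j,i_{k+1}}=b-B_{j,i_{k+1}}\ge0.$$
So $\phi$ is a holding pattern, and Proposition 3 applies.

**Part (ii).** Use the functions (8), now with $0<\gamma<\min\{\varepsilon,\,1-b-b/d\}$. Then
$$G_j=y_j+\Big(1-b-\frac bd-\gamma\Big)x_j+\frac bd\sum_{i\text{ in the group of }j}x_i.$$
If $j$ is empty, then either $G_j=0$ or another member $i$ of its group has $G_i>G_j$. So, while $G>0$, the maximum is attained only at nonempty servers, and $G'\le-\gamma$. Proposition 1 applies. ∎
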